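# The Sharp Order of the Growth Restriction in Boundary Stabilization of 1-D Semilinear Parabolic PDEs with Known Nonlocal Terms of Finite Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to absolute constants, how large a nonlocal term can always be overcome by Dirichlet boundary feedback in a parabolic PDE on the unit interval with diffusion coefficient $p$. The term is locally Lipschitz, may depend on time, and is known to the controller. It has linear growth with coefficient $M$ and interaction range $\delta\in(0,1]$. For one real equation the critical value of $M$ is of order $p\delta^{-2}/\ln(e/\delta)$. Below a small multiple of this value, every such PDE is globally exponentially stabilized by a (non-explicit) sampled-data feedback. At a large multiple, there is a linear time-periodic term for which no input prevents exponential growth from generic initial states. For systems of two or more equations, all actuated, the critical order is $p\delta^{-3/2}$. For linear time-invariant terms it is $p\delta^{-2}$.

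**Keywords:** Parabolic PDEs, nonlocal terms, boundary feedback, fundamental limitations, Carleman estimates.

## 1. Introduction

Karafyllis and Krstic [1] constructed global boundary stabilizers for 1-D parabolic PDEs with nonlinear, nonlocal terms that satisfy $\|f(u)\|\le M\|u\|$. Their designs restrict the coefficient $M$. They traced the restriction to a fundamental limitation: static linear boundary feedback cannot make the gain of a distributed input arbitrarily small. The later designs in [2,3] restrict the growth coefficient as well.

On the other hand, a heat equation with a known *local* Lipschitz nonlinearity is null controllable whatever the Lipschitz constant [4,5]. For nonlocal terms, controllability has been proved under structural hypotheses on the kernel, such as analyticity or rapid decay at the ends of the time interval, and it can fail without such hypotheses (see [6,7,8,9]). This raises the question of how much nonlocality it takes to defeat boundary control.

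We measure nonlocality by the distance $\delta$ over which the state acts on the nonlinear term. The case $\delta=1$ is the growth condition of [1], while local terms have every range $\delta>0$. We assume that the controller knows the term, including its dependence on time. We then find the largest $M$ for which all terms of range $\delta$ can be stabilized.

| Class of terms | Order of the critical coefficient |
|---|---|
| nonlinear, time-varying, one real equation | $p\delta^{-2}/\ln(e/\delta)$ |
| nonlinear, time-varying, two or more equations, all actuated | $p\delta^{-3/2}$ |
| linear, time-invariant | $p\delta^{-2}$ |

The first line is the main result. The logarithm appears in both the upper and the lower bound. The feedback is obtained from a fixed-point theorem, so it is neither explicit nor, unlike the static design of [1], independent of $f$.

Classical Carleman estimates [4] lead to the order $\delta^{-3/2}$. This corresponds to the exponent $2/3$ in the cost of controlling a heat equation with a potential. Duyckaerts, Zhang and Zuazua [10] showed that exponent to be optimal for systems in even dimension, using Meshkov's example [11]. Our counterexample for systems follows Meshkov's idea of passing through waves that decay faster and faster. The classical barrier has been passed for nonnegative solutions [12] and for particular local nonlinearities [13]. Real-valuedness also plays a decisive role in work on Landis' conjecture in the plane [14,15]. These results concern local equations. Here neither a maximum principle nor Sturm's theorem on zeros [16] is available.

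The scalar result rests on two constructions:

- a Carleman weight that is fitted to each individual adjoint solution, by solving a complex viscous Hamilton–Jacobi equation, and
- a real time-periodic adjoint solution that creates pairs of zeros at sparse points of space-time.

The passage from observability to nonlinear control is the standard one of [5,17]. The link between weak observability inequalities and stabilization is studied in [18].

Section 2 gives an example. Section 3 states the stabilization result and Section 4 the matching limitations. All proofs are in Section 5. Section 6 returns to the example, and Section 7 concludes.

**Notation.**

* $u[t]$ is the profile $u(t,\cdot)$. The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A subscript $I$ restricts them to the interval $I$. Profiles are extended by zero outside their domain.
* $I^\delta$ is the set of points at distance at most $\delta$ from $I$, and $1_I$ is the indicator function of $I$.
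* $H=L^2((0,1);\mathbb R^N)$.
* $c,C$ are positive absolute constants that may change from line to line.

## 2. A Motivating Example

Consider

$$u_t=u_{xx}+A\,a(x)\Big(\frac1\delta\int_{x-\delta}^{x+\delta}u^2(t,y)\,dy\Big)^{1/2},\qquad u(t,0)=0,\quad u(t,1)=U(t), \tag{2.1}$$

where $A\in\mathbb R$ and $a$ is measurable with $|a|\le1$. For $\delta=1$ and $a(x)=\sin(\omega x)$, this is the example of [1]. For small $\delta$, the reaction responds to a local root mean square of the state.

Reducing $\delta$ does not remove the instability. Take $a\equiv1$, $A>0$ and $U\equiv0$. The Cauchy–Schwarz inequality and the concavity of $\sin(\pi x)$ give

$$\frac{d}{dt}\int_0^1u\sin(\pi x)\,dx\ge-\pi^2\int_0^1u\sin(\pi x)\,dx+\frac{A}{2\sqrt2}\int_0^1|u|\sin(\pi x)\,dx .$$

Hence the origin is unstable for every $\delta$ when $A>2\sqrt2\pi^2$.

By Theorem 3.3 of [1], the static small-gain condition of that paper cannot hold for a growth coefficient above $16$. The dynamic design of [1] is aimed at sums of separable terms. Neither design takes advantage of a small range.

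## 3. Stabilization Under a Growth Condition of Finite Range

Consider the control system

$$u_t(t,x)=pu_{xx}(t,x)+(f(t,u[t]))(x),\qquad u(t,0)=0,\quad u(t,1)=U(t), \tag{3.1}$$

where $p>0$, $x\in(0,1)$ and $u(t,x),U(t)\in\mathbb R^N$.

**Definition 3.1 (Linear Growth of Finite Range):** *Let $M\ge0$ and $\delta\in(0,1]$. The class $\mathcal F_N(M,\delta)$ consists of the continuous maps $f:\mathbb R_+\times H\to H$ that are Lipschitz in $u$ on bounded sets and satisfy*

$$\|f(t,u)\|_I\le M\|u\|_{I^\delta}\quad\text{for all } t\ge0,\ u\in H\text{ and all intervals } I\subseteq[0,1]. \tag{3.2}$$

The class contains local terms of linear growth and integral operators whose kernels vanish for $|x-y|>\delta$. Coefficients add when terms are added, so a linear reaction term can be included in $f$.

For $u[0]\in H$ and locally bounded measurable $U$, system (3.1) has a unique mild solution in $C^0(\mathbb R_+;H)$. Indeed, the response of the heat equation to a boundary impulse has $L^2$ norm $O(t^{-3/4})$, which is integrable.

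**Definition 3.2 (Stabilizability):** *The term $f$ is stabilizable if there exist $T_s,G,\lambda>0$ and maps $\mathcal U_k:H\to L^\infty((0,T_s);\mathbb R^N)$ such that all solutions of (3.1) with*

$$U(t)=\big(\mathcal U_k(u[kT_s])\big)(t-kT_s),\qquad kT_s\le t<(k+1)T_s,\quad k=0,1,\dots \tag{3.3}$$

*satisfy*

$$\|u[t]\|+|U(t)|\le G\exp(-\lambda t)\|u[0]\|\quad\text{for } t\ge0. \tag{3.4}$$

Define

$$\Gamma_1(\delta)=\frac{1}{\delta^2\ln(e/\delta)},\qquad \Gamma_N(\delta)=\delta^{-3/2}\quad\text{for }N\ge2. \tag{3.5}$$

**Theorem 3.3 (Global Exponential Stabilization):** *There are absolute constants $c,C>0$ with the following property. If $N\ge1$, $\delta\in(0,1]$ and $M\le cp\,\Gamma_N(\delta)$, then every $f\in\mathcal F_N(M,\delta)$ is stabilizable, with*

$$T_s\le C\delta/p,\qquad G=\exp(C/\delta),\qquad \lambda=cp\delta^{-2}.$$

*The map $\mathcal U_k$ uses $f(t,\cdot)$ only for $kT_s\le t\le(k+1)T_s$. It is independent of $k$ when $f$ is independent of $t$.*

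**Remark:** Suppose in addition that $f$ is globally Lipschitz in $u$, uniformly in $t$. Then the closed loop is input-to-state stable with respect to an additive distributed input $v$. Indeed, the proof gives a contraction over each sampling period, and $v$ changes the state during one period by at most a constant times $\sup\|v[t]\|$.

## 4. Fundamental Limitations

The next result shows that the restriction in Theorem 3.3 cannot be relaxed by any choice of controller.

**Theorem 4.1 (Instability Under Every Input):** *There is an absolute constant $C$ with the following property. For every $N\ge1$ and $\delta\in(0,1]$ there exist $\lambda>0$, a nonzero $\phi\in H$, and a bounded smooth real matrix kernel $K(t,x,y)$ vanishing for $|x-y|\ge\delta$, such that*

$$(f(t,u))(x)=2\lambda u(x)+\int_0^1K(t,x,y)u(y)\,dy \tag{4.1}$$

*belongs to $\mathcal F_N(Cp\,\Gamma_N(\delta),\delta)$, and every solution of (3.1), for every locally bounded input, satisfies*

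$$\|u[t]\|\ge\exp(\lambda t)\,|\langle\phi,u[0]\rangle|\quad\text{for }t\ge0. \tag{4.2}$$

*The kernel is periodic in $t$ if $N=1$ and quasi-periodic in $t$ if $N\ge2$.*

The two theorems together give the following.

**Corollary 4.2 (The Critical Growth Coefficient):** *Let $M_N^*(\delta)$ be the supremum of all $M$ for which every $f\in\mathcal F_N(M,\delta)$ is stabilizable. Then*

$$cp\,\Gamma_N(\delta)\le M_N^*(\delta)\le Cp\,\Gamma_N(\delta)\quad\text{for all }N\ge1,\ \delta\in(0,1].$$

Neither the logarithm nor the dependence on $N$ can be detected with linear time-invariant terms.

**Proposition 4.3 (Linear Time-Invariant Terms):** *Let $N\ge1$ and $\delta\in(0,1]$. If $M\le p/(15\delta^2)$, then every linear time-invariant $f\in\mathcal F_N(M,\delta)$ is stabilizable. The class $\mathcal F_N(23p/\delta^2,\delta)$ contains a linear time-invariant term that is not stabilizable.*

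The following informal picture may help in reading the proofs. An adjoint solution that hides from the actuator must oscillate faster and faster in time as $x$ increases. A real scalar solution must create zeros to do so. A nonlocal term can create zeros where the solution is steep on the scale $\delta$. Steepness can be accumulated at the rate $M\delta^2/p$ per dyadic length scale, and about $\ln(1/\delta)$ scales are available.

## 5. Proofs of Main Results

The change of variables $x\to x/\delta$, $t\to pt/\delta^2$ turns (3.1) into an equation on $(0,L)$, where $L=1/\delta$. The new equation has diffusion coefficient $1$, range $1$ and growth coefficient $M\delta^2/p$. We use these variables in the proofs of both theorems.

**Lemma 5.1 (Weak Observability):** *There are absolute constants $\eta,c_0\in(0,1)$ and $L_0>1$ with the following property. Let $L\ge L_0$, and let $T=2^J$ be the smallest power of two with $T\ge L/\eta^2$. Let $z\in C^0([-T,T];L^2((0,L);\mathbb R^N))$ solve*

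$$z_t=z_{xx}+F,\qquad z(t,0)=z(t,L)=0,$$

*where $F$ is measurable and*

$$\|F[t]\|_{(x,x+1)}\le\varepsilon\|z[t]\|_{(x-2,x+3)}\quad\text{for all }x\in\mathbb R,\ |t|\le T. \tag{5.1}$$

*Suppose that either (i) $\varepsilon\le c_0L^{-1/2}$, or (ii) $N=1$ and $\varepsilon\le c_0/\ln L$. Then*

$$\|z[T]\|\le e^{2\eta T}\int_{-T}^T|z_x(t,L)|\,dt+e^{-\eta T/2}\|z[-T]\|. \tag{5.2}$$

**Proof:** We first choose $\eta$ small, and then $c_0$ small and $L_0$ large. The constants $C$ in this proof do not depend on $\eta$. We may assume $\varepsilon J\le\eta^2$. Put

$$\kappa=\eta/T,\qquad \mu_*=-1+i .$$

For a complex function $S=h+i\theta$ with $\xi:=\theta_x>0$, define

$$\alpha=S_t-S_{xx}-S_x^2-i\kappa x,\qquad B=\xi_x+2h_x\xi+\operatorname{Im}\alpha .$$

For real scalar $z$, define

$$w=e^{-h}z,\qquad X=\frac{w_x}{\xi}+iw,\qquad \sigma=\Big(\frac{w_x}{\xi}\Big)_x+\xi w,$$

$$r=e^{-h}F-\operatorname{Im}(\alpha X),\qquad E=\frac12\int_0^L\Big(\frac{w_x^2}{\xi}-\xi w^2\Big)dx .$$

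In the variable $\theta$, $E$ is the functional $\frac12\int(w_\theta^2-w^2)\,d\theta$ familiar from curve shortening [19]. Note that

$$X_x=i\xi X+\sigma. \tag{5.3}$$

**Fact I:** *For smooth $S$, and smooth $z$ vanishing at $x=0$ and $x=L$,*

$$\dot E+\int_0^L\Big(\xi\sigma^2+\frac\kappa2|X|^2\Big)dx=-\int_0^L\sigma r\,dx-\frac12\Big[B|X|^2\Big]_{x=0}^{x=L}. \tag{5.4}$$

Indeed, the real part of the definition of $\alpha$ gives $w_t=\xi\sigma+Bw_x/\xi+r$. The imaginary part gives $\theta_t=B+\kappa x$, so $\xi_t=B_x+\kappa$. Integration by parts yields $\dot E=-\int\sigma w_t-\frac12\int\xi_t|X|^2$. By (5.3), $(|X|^2)_x=2\sigma w_x/\xi$. One more integration by parts therefore cancels the two interior terms containing $B$, which proves (5.4).

We will construct $S$ such that, for $1-T\le t\le T$ and $0\le x\le L$,

$$|S_x-\mu_*|\le C\eta,\qquad |h-\kappa t^2|\le C\eta^2T,\qquad |B(t,0)+2|+|B(t,L)+2|\le C\eta, \tag{5.5}$$

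$$\dot E+\frac\kappa4\|w\|^2\le2|X(t,L)|^2. \tag{5.6}$$

For $N>1$, the quantities in (5.6) are summed over the components.

*Step 1: The weight in case (i).* Take $S=a_2(t)x^2+a_1(t)x+a_0(t)$, where

$$a_2=\frac{i\kappa}{4(1-i\kappa t)},\qquad a_1=\frac{\mu_*+i\kappa t+\kappa^2t^2/2}{1-i\kappa t},\qquad \dot a_0=2a_2+a_1^2,\quad a_0(0)=0 .$$

Then $\alpha=0$. Also $a_1=\mu_*-\kappa t+O(\eta^2)$ and $\operatorname{Re}\dot a_0=2\kappa t+O(\eta^2)$. Since $L\le\eta^2T$, (5.5) holds.

By (5.1), $\|r\|\le C\varepsilon\|w\|$, and so $|\langle\sigma,r\rangle|\le\frac12\|\sigma\|^2+C\varepsilon^2\|w\|^2$. Since $\kappa\ge\eta^3/(2L)$, (5.4) gives (5.6) when $c_0$ is small.

*Step 2: Linear estimates for case (ii).* Here $\varepsilon^2$ may be much larger than $\kappa$, and we will use $\alpha$ to cancel $F$. Linearizing the definition of $\alpha$ at $S_x=\mu_*$ gives the operator

$$\mathcal L=\partial_t-\partial_x^2-2\mu_*\partial_x=\partial_t+\gamma(D),\qquad \gamma(k)=k(k+2)+2ik,\quad D=-i\partial_x .$$

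The real part of $\gamma$ vanishes at $k=0$ and at $k=-2$. We treat the first zero by a dyadic decomposition and project the second one out.

Fix an even $\varphi\in C_c^\infty((-\frac12,\frac12))$ equal to $1$ on $[-\frac14,\frac14]$. Set $\Pi=\varphi(D+2)$ and

$$\Delta_0=1-\varphi(D),\qquad \Delta_j=\varphi(2^{j-1}D)-\varphi(2^jD)\ \ (1\le j\le J),\qquad \Delta_{J+1}=\varphi(2^JD).$$

For functions on $[-T,T]\times\mathbb R$, let $|g|_*=\operatorname{ess\,sup}_t\sup_x\|g[t]\|_{(x,x+1)}$ and

$$\|g\|_{\mathcal X}=\max_j\frac{\|\Delta_jg\|_\infty}{e_j},\qquad \|g\|_{\mathcal Y}=\max_j\frac{|\Delta_jg|_*}{e_j},\qquad e_j=\frac1J+2^{(j-J)/2}.$$

We have $\sum_je_j\le C$, $e_j\ge1/J$, $e_0\le C/J$ and $\Pi=\Pi\Delta_0$. Therefore

$$\|g\|_\infty\le C\|g\|_{\mathcal X},\quad \|g\|_{\mathcal Y}\le\|g\|_{\mathcal X},\quad \|g\|_{\mathcal Y}\le CJ|g|_*,\quad J\|\Pi g\|_\infty\le C\|g\|_{\mathcal Y}. \tag{5.7}$$

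**Fact II:** $\|g_1g_2\|_{\mathcal X}\le C\|g_1\|_{\mathcal X}\|g_2\|_{\mathcal X}$.

To see this, consider $\Delta_j(\Delta_mg_1\,\Delta_lg_2)$ with $m\le l$. By the Fourier supports, it vanishes unless $|m-j|\le3$, or $m<j$ and $l\le m+3$. For factors of norm one, the sum of the remaining terms is at most $C(e_j\sum_le_l+\sum_{m\le j}e_m^2)\le Ce_j$. The case $m>l$ is symmetric.

**Fact III:** *There is a linear operator $\mathcal R$ with $\mathcal L\mathcal Rg=g-\Pi g$ and*

$$\|\partial_x\mathcal Rg\|_{\mathcal X}\le C\|g\|_{\mathcal Y},\qquad\|\mathcal Rg\|_\infty\le CT\|g\|_{\mathcal Y}. \tag{5.8}$$

To prove this, define the smooth functions

$$\chi_-(k)=1_{(-2,0)}(k)(1-\varphi(k+2))(1-\varphi(Tk)),\qquad \chi_+(k)=1-\varphi(k+2)-\chi_-(k).$$

Let $m_s=e^{-s\gamma}\chi_+$ for $s>0$ and $m_s=-e^{-s\gamma}\chi_-$ for $s<0$. Then $(\mathcal Rg)[t]=\int_{-T}^Tm_{t-s}(D)g[s]\,ds$ solves the equation. For $|s|\le2T$, on the support of $m_s$,

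$$|e^{-s\gamma(k)}|\le C\exp\big(-c|s|(|k|+k^2)\big).$$

Let $n\in\{0,1\}$, and localize $k^nm_s(k)$ smoothly to a neighborhood of the frequencies of $\Delta_j$.

For $j\ge1$, substitute $k=2^{-j}k'$. The localized symbol then has $H^1$ norm at most $C2^{-jn}\exp(-c2^{-j}|s|)$. This bounds the $L^1$ norm of its kernel. Moreover $\|\Delta_jg\|_\infty\le C|\Delta_jg|_*$, because the frequencies are bounded.

For $j=0$, the localized symbol has $H^1$ norm at most $C|s|^{-3/4}e^{-c|s|}$. This bounds the sum of the $L^2$ norms of its kernel over the intervals $(l,l+1)$, $l\in\mathbb Z$.

Integrating in $s$, we obtain $\|\Delta_j\partial_x^n\mathcal Rg\|_\infty\le C2^{j(1-n)}|\Delta_jg|_*$ for every $j$. This implies (5.8).

*Step 3: The weight in case (ii).* Let $\ell\ge4$ be a constant to be chosen. Quotients with zero denominator are read as zero. Put

$$\rho(t,x)=\frac{e^{-2\ell}}{\sqrt{8\ell}}\|z[t]\|_{(x-\ell,x+\ell)} .$$

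By (5.1), $F=0$ almost everywhere on $\{\rho=0\}$, and $|F/\rho|_*\le C_\ell\varepsilon$. Here $C_\ell$ depends only on $\ell$.

For a measurable function $\mu$ with $|\mu-\mu_*|\le\frac12$, define $Y=(z_x-\bar\mu z)/\operatorname{Im}\mu$ on $[0,L]$ and $Y=0$ elsewhere. Define also

$$\alpha_0[\mu]=\frac{i\,1_{[1,L-1]}F\,\bar Y}{\max(|Y|,\rho)^2},\qquad \omega[\mu](t,x)=\frac1{2\ell}\int_{x-\ell}^{x+\ell}\exp\Big(-2i\int_y^x\operatorname{Im}\mu\Big)\frac{\bar Y(t,y)}{Y(t,y)}\,dy .$$

Since $z$ is real, $|Y|$ is comparable to $|z|+|z_x|$. Hence the derivative of $Y$ with respect to $\mu$ is $O(|Y|)$. It follows that

$$|\alpha_0|_*\le C_\ell\varepsilon,\qquad |\alpha_0[\mu]-\alpha_0[\mu']|_*\le C_\ell\varepsilon\|\mu-\mu'\|_\infty,$$

$$|\omega|\le1,\qquad \|\omega[\mu]-\omega[\mu']\|_\infty\le C_\ell\|\mu-\mu'\|_\infty,\qquad |\omega_x+2i\omega\operatorname{Im}\mu|\le1/\ell. \tag{5.9}$$

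The polynomial $\psi_0=\kappa\big(ix^2/4-tx+(1-i)t^2+it/2\big)$ satisfies $\mathcal L\psi_0=i\kappa x$. Put $\nu_0=\varphi(x/T)\,\partial_x\psi_0$. Since $|\nu_0|+T|\partial_x\nu_0|\le C\eta$, we have $\|\nu_0\|_{\mathcal X}\le C\eta$.

Consider pairs $(\nu,\beta)$ of bounded functions such that the spatial Fourier transform of $\beta$ is supported in $[-\frac52,-\frac32]$. Use the norm $\|\nu\|_{\mathcal X}+\Lambda J\|\beta\|_\infty$, with $\Lambda\ge1$ to be chosen. On the closed ball of radius $\eta$, define

$$\mu=\mu_*+\nu_0+\nu,\qquad g=(\nu_0+\nu)^2+\alpha_0[\mu]+\bar\beta\,\omega[\mu],\qquad \Phi(\nu,\beta)=(\partial_x\mathcal Rg,\,-\Pi g).$$

On this ball $|\mu-\mu_*|\le C\eta$.

The function $\bar\beta e^{-2ix}$ has frequencies in $[-\frac12,\frac12]$, so $\Pi$ annihilates it. By (5.9), $e^{2ix}\omega$ is Lipschitz in $x$ with constant $1/\ell+C\eta$. Since $\Pi$ has a Schwartz kernel, we get

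$$\|\Pi(\bar\beta\omega)\|_\infty\le C(1/\ell+\eta)\|\beta\|_\infty. \tag{5.10}$$

For two pairs in the ball, let $d_1=\|\nu-\nu'\|_{\mathcal X}$ and $d_2=J\|\beta-\beta'\|_\infty$. By Fact II, (5.7), (5.9) and $\varepsilon J\le\eta^2$,

$$\big\|g-g'-(\bar\beta-\bar\beta')\,\omega[\mu]\big\|_{\mathcal Y}\le C_\ell\eta d_1 .$$

By (5.7), (5.8) and (5.10), the corresponding distances between the images satisfy

$$\tilde d_1\le C_\ell\eta d_1+C_1d_2,\qquad \tilde d_2\le C_\ell\eta d_1+C_1(1/\ell+\eta)d_2,$$

where $C_1\ge1$ is absolute. Fix $\Lambda=4C_1$ and $\ell=8C_1$. For small $\eta$, the map $\Phi$ has Lipschitz constant $\frac12$, and $\Phi(0,0)$ has norm at most $C\eta^2$. Thus $\Phi$ has a fixed point. Its norm is at most $C\eta^2$, and there $\|g\|_{\mathcal Y}\le C\eta^2$.

At this fixed point, set

$$S=\mu_*x+\mu_*^2t+\psi_0+\mathcal Rg .$$

For $|x|\le T/4$, a range that contains $[-\ell,L+\ell]$, we have $S_x=\mu$ and

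$$\alpha=g-\Pi g-(\nu_0+\nu)^2=\alpha_0+\beta+\bar\beta\omega. \tag{5.11}$$

Since $h=-x+\kappa(t^2-tx)+\operatorname{Re}\mathcal Rg$, the first two bounds in (5.5) follow from (5.8).

Within distance $1$ of either endpoint we have $\alpha_0=0$, and hence $|\alpha|+|\alpha_x|\le C\eta^2$. There $\mu-\mu_*=O(\eta)$ solves

$$\mu_t-\mu_{xx}-2\mu\mu_x=\alpha_x+i\kappa,$$

which we regard as a linear equation with bounded coefficients. Interior parabolic estimates [20] show that $\mu_x$ is continuous and $O(\eta)$ near $x=0$ and $x=L$ for $t\ge1-T$. This proves the last bound in (5.5).

Identity (5.4), integrated in time, holds for these $z$ and $S$. By maximal regularity, both belong to $W^{1,q}(1-T,T;L^2)\cap L^q(1-T,T;H^2)$ on $(0,L)$ for every finite $q$. Approximate $S$ by mollification, and $z$ by smooth functions satisfying the boundary conditions. Then $z,z_x,S,S_x$ converge uniformly, and $\sigma,r$ converge in $L^2$. The boundary values of $B=\theta_t-\kappa x$ converge in $L^1$, by the preceding paragraph. The same approximation of $z$ justifies Step 1.

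*Step 4: The residual in case (ii).* We have $X=e^{-h}Y$. Fix $t$, and let $Z=e^{-i\theta}X$, extended by zero. Let $V(x)$ be the total variation of $Z$ on $[x-\ell,x+\ell]$, including its jumps at $0$ and $L$. By (5.3), $|Z_x|=|\sigma|$ on $(0,L)$. Therefore

$$\sum_{l\in\mathbb Z}\sup_{[l,l+1]}V^2\le C\big(\|\sigma\|^2+|X(t,0)|^2+|X(t,L)|^2\big). \tag{5.12}$$

First, $e^{i\theta}(\omega X-\bar X)$ at $x$ is the average over $|y-x|\le\ell$ of

$$\frac{\bar Z(y)}{Z(y)}\big(Z(x)-Z(y)\big)+\bar Z(y)-\bar Z(x).$$

Hence $|\omega X-\bar X|\le2V$. Since $\beta X+\bar\beta\bar X$ is real, we obtain

$$\big|\operatorname{Im}\big((\beta+\bar\beta\omega)X\big)\big|\le2|\beta|V .$$

Second, $\operatorname{Im}(\alpha_0X)=e^{-h}F$, except where $|Y|<\rho$ or $x$ is within distance $1$ of an endpoint. At these exceptional points the difference is at most $e^{-h}|F|$. Since $|h_x|\le2$, the definition of $\rho$ gives $e^{-h}\rho\le(|X|+V)/2$. At an exceptional point, either $|X|<e^{-h}\rho$ or $|X|\le V$. In both cases $e^{-h}\rho\le V$.

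By (5.11), we conclude that $|r|\le(|F|/\rho+2|\beta|)V$. With (5.12), this gives

$$\|r\|\le C\eta^2\big(\|\sigma\|+|X(t,0)|+|X(t,L)|\big).$$

The right-hand side contains no term $\|w\|$, which is the gain over Step 1. By (5.5), the boundary term in (5.4) is at most $\frac32|X(t,L)|^2-\frac12|X(t,0)|^2$. Hence (5.6) holds for small $\eta$.

*Step 5: Conclusion.* By (5.1), $\|F\|\le3\varepsilon\|z\|$. The energy and smoothing estimates for the heat equation give, uniformly in $L$,

$$\|z[t]\|\le e^{3\varepsilon(t-s)}\|z[s]\|\quad(s\le t),\qquad \|z_x[t]\|+\|z_x[t]\|_\infty\le C\|z[t-1]\|. \tag{5.13}$$

Integrate (5.6) over $[1-T,T]$, and keep only the times $0\le t\le1$ in the integral of $\|w\|^2$. Use $-\|w\|^2\le E\le\|w_x\|^2$.

By (5.5), $h\ge-C\eta^2T$ throughout, $h\le C\eta^2T$ for $0\le t\le1$, and $h\ge\eta T-C\eta^2T$ at $t=1-T$ and $t=T$. Also $\varepsilon\le\eta^2$, and $\kappa^{-1}\le e^{\eta^2T}$ for large $L$. Writing $y(t)=z_x(t,L)$ on $[1-T,T]$, we obtain

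$$\|z[T]\|\le e^{C\eta^2T}\big(\|y\|_{L^2}+e^{-\eta T}\|z[-T]\|\big).$$

Finally, $\|y\|_{L^2}\le e^{\eta T}\|y\|_{L^1}+e^{-\eta T}\|y\|_{L^\infty}$, and (5.13) gives $\|y\|_{L^\infty}\le e^{C\eta^2T}\|z[-T]\|$. For small $\eta$ this proves (5.2). ◁

**Proof of Theorem 3.3:** If $\delta>1/L_0$, choose $c$ so small that $M\le p\pi^2/2$ and $cp\delta^{-2}\le p\pi^2/2$. Then $U\equiv0$ suffices. So let $L\ge L_0$, and use the scaled variables. Put $\varepsilon=4M\delta^2/p$. For small $c$, this $\varepsilon$ satisfies the hypothesis of Lemma 5.1.

Fix an initial state $u_0\ne0$ and a sampling interval, shifted to $[0,2T]$. Let $I_j=(j-1,j)\cap(0,L)$ and $I_j^*=(j-2,j+1)\cap(0,L)$. For $v\in\mathcal Z:=C^0([0,2T];L^2)$ and $\vartheta>0$, define

$$K_v(t)y=\sum_j1_{I_j}f(t,v[t])\,\frac{\langle v[t],y\rangle_{I_j^*}}{\|v[t]\|^2_{I_j^*}+\vartheta^2},\qquad e_v[t]=f(t,v[t])-K_v(t)v[t].$$

By (3.2), each summand has operator norm at most $\varepsilon/4$, and $\|e_v[t]\|\le\varepsilon\vartheta\sqrt{L+1}$.

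At most four of the intervals $I_j^*$ meet $(x,x+1)$, and for these $I_j\subseteq(x-2,x+3)$. Hence $F[s]=K_v(T-s)^*z[s]$ satisfies (5.1). So (5.2) holds for all Dirichlet solutions of $z_s=z_{xx}+K_v(T-s)^*z$. For such $z$, the solution of $u_t=u_{xx}+K_vu$ with initial state $u_0$ and input $U$ satisfies

$$\langle u[2T],z[-T]\rangle=\langle u_0,z[T]\rangle-\int_0^{2T}U(t)\cdot z_x(T-t,L)\,dt .$$

Call an input admissible if $|U|\le e^{2\eta T}\|u_0\|$. By (5.2), the minimum of the right-hand side over admissible inputs is at most $e^{-\eta T/2}\|u_0\|\|z[-T]\|$. The final states reached by admissible inputs form a closed convex set. By the separation theorem, this set contains a point of norm at most $e^{-\eta T/2}\|u_0\|$.

Let $\Psi(v)$ be the set of solutions of $u_t=u_{xx}+K_vu+e_v$, with initial state $u_0$ and admissible input, that satisfy

$$\|u[2T]\|\le e^{-\eta T/4}\|u_0\|. \tag{5.14}$$

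This set is convex. It is nonempty if $\vartheta$ is small, and the choice of $\vartheta$ does not depend on $v$.

The inputs and the sources $K_vu+e_v$ are bounded uniformly in $v$. By parabolic smoothing, all the sets $\Psi(v)$ therefore lie in one compact convex subset of $\mathcal Z$. The graph of $\Psi$ is closed, because $K_v$ and $e_v$ depend continuously on $v$ and the admissible inputs are weak-* compact. The Kakutani–Fan–Glicksberg theorem gives $u\in\Psi(u)$. This $u$ solves the nonlinear equation and satisfies (5.14).

Let $\mathcal U_k(u_0)$ be an input obtained in this way on the $k$-th sampling interval, and let $\mathcal U_k(0)=0$. By uniqueness, the closed-loop solution satisfies (5.14) on every sampling interval. Within an interval, $\|u[t]\|+|U(t)|\le e^{CT}\|u_0\|$. Since $T\le2L/\eta^2$, returning to the original variables gives the stated values of $T_s$, $G$ and $\lambda$. ◁

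The counterexamples come from the next lemma.

**Lemma 5.2 (Solutions Hidden from the Actuator):** *For $N\in\{1,2\}$ and every small $\varepsilon>0$, there exist $L_1>0$ and a smooth function $z:\mathbb R\times\mathbb R_+\to\mathbb R^N$ with the following properties. It is bounded, $z(t,0)=0$, and $z=0$ for $x\ge L_1$. The function $F=z_t-z_{xx}-\varepsilon z$ satisfies*

$$|F(t,x)|\le C\varepsilon\|z[t]\|_{(x-3/4,\,x+3/4)}, \tag{5.15}$$

*and the norm on the right is bounded away from zero for $0\le x\le L_1$. Moreover:*

*(a) for $N=1$, $z$ is periodic in $t$ and $L_1\le e^{3/\varepsilon}$;*

*(b) for $N=2$, $z$ is quasi-periodic in $t$ and $L_1\le C\varepsilon^{-2}$.*

**Proof:** Write $\hat k=\min(1,k)$ and $P=6\ln(1/\varepsilon)$. Let $I_x=(x-\frac34,x-\frac12)$ for $x\ge1$, and $I_x=(x+\frac12,x+\frac34)$ for $x<1$. We need an elementary estimate.

**Fact IV:** *If $k>0$ and $v(y)=\sin(\theta_0+k(y-x))$, then*

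$$\|v\|_{I_x}\ge c(|\sin\theta_0|+\hat k),\qquad \inf_{\gamma\in\mathbb R}\|v-\gamma\|_{I_x}\ge c\hat k^2 .$$

For bounded $k$, expand $v$ in the functions $1$, $\sin(k(y-x))/k$ and $(1-\cos(k(y-x)))/k^2$, which are uniformly linearly independent on $I_x$. For large $k$, the interval contains many periods.

*Proof of (a).* The function $z$ will be built from a decaying wave, a phase with isolated singularities, and a correction that makes the wave steep near each singularity. Put

$$r=\varepsilon^{-2},\qquad R=4re^{1/\varepsilon},\qquad T=10R,\qquad \tau(x)=2\pi x/T^2 .$$

Define $m(x)=-b(x)+i\xi(x)$ by $m^2=-\varepsilon-i\tau$, $b\ge0$ and $\xi>0$. Then $\xi=\sqrt{b^2+\varepsilon}$ and $|m'|\le\varepsilon^2/T$. Let $x_*=(n+\frac12)T$ be the first number of this form with $b(x_*)\ge P$. Then $b(x_*)\le P+1$ and $x_*\le CP^2T^2$. Hence $L_1:=x_*+\frac14\le e^{3/\varepsilon}$.

*The phase.* Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,-\frac14]$ and to $1$ on $[\frac14,\infty)$, with $\chi(0)=\frac12$ and $\chi'(0)>0$. Put $\chi_j(x)=\chi(x/T-j)$, and let $\vartheta$ be the argument, modulo $2\pi$, of

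$$\prod_{j=1}^n\big(1-\chi_j(x)-\chi_j(x)e^{-2\pi it/T}\big).$$

The product vanishes exactly at the points $(t,x)=(lT,jT)$ with $l\in\mathbb Z$ and $1\le j\le n$. These zeros are nondegenerate. Let $d(t,x)$ be the distance to this set, so that $d\le2T$ for $0\le x\le L_1+1$. By scaling,

$$|\vartheta_t+\tau|+|\vartheta_x|\le C/d,\qquad|\vartheta_{xx}|\le C/d^2. \tag{5.16}$$

Also $\vartheta=0$ near $x=0$.

*The correction.* Define $s=s(d)$ by

$$e^{-s/12}=\sqrt\varepsilon+(1-\sqrt\varepsilon)\,\chi\big(\varepsilon\ln(d/(4r))-\tfrac14\big).$$

Then $s=P$ for $d\le4r$, and $s=0$ for $d\ge R$. With $a=\varepsilon e^{s/12}\in[\varepsilon,\sqrt\varepsilon]$, we have $|\nabla s|\le Ca/d$ and $|\nabla^2s|\le Ca/d^2$.

In the disc of radius $R$ about $(lT,jT)$, put $t'=t-lT$, $x'=x-jT$, $m_j=m(jT)$ and

$$W=-sx'+(s^2-2m_js)t',\qquad g=-x'+2(s-m_j)t' .$$

Outside these discs, put $W=g=0$. Let

$$S=h+i\theta=\int_0^xm(y)\,dy+i\vartheta+W,\qquad Q=1+b+s\le CP .$$

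The function $h$ is smooth, and $\theta$ is smooth modulo $2\pi$ where $d>0$. Both are $T$-periodic in $t$.

We have $|g|\le CQd$ and $|\operatorname{Im}g|\le C\xi d$. Put $\nu=s_xg+i\vartheta_x$. Direct calculation gives

$$S_x=m-s+\nu,\qquad S_{xx}=m'+i\vartheta_{xx}-2s_x+s_{xx}g+2s_x^2t',$$

$$\mathcal E:=S_t-S_{xx}-S_x^2-\varepsilon=i(\vartheta_t+\tau)+2s(m-m_j)+s_tg-S_{xx}-2(m-s)\nu-\nu^2 .$$

In the discs, $|m-m_j|\le\varepsilon^2$. For $d\ge r$ we have $1/d\le\varepsilon^2\le a\hat\xi$. Therefore $|\operatorname{Re}\nu|\le CaQ$ and $|\operatorname{Im}\nu|\le Ca\xi$ there. Using (5.16), $\xi\le Q\hat\xi$ and $aQ^2\le C\varepsilon e^{Q/2}$, we obtain for $d\ge r$

$$|\mathcal E|\le C\varepsilon e^{Q/2},\quad|\operatorname{Im}\mathcal E|\le C\varepsilon\hat\xi e^{Q/2},\quad \xi/2\le\theta_x\le2\xi,\quad|\theta_{xx}|\le C\varepsilon^2. \tag{5.17}$$

Everywhere, $h_x=1-Q+O(\sqrt\varepsilon P)$. The function $Q$ varies by $O(1)$ on unit intervals, and $Q\le2$ for $x\le2$. Consequently

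$$e^{h(t,y)}\ge c\,e^{h(t,x)+Q(t,x)/2}\quad\text{for }y\in I_x. \tag{5.18}$$

*The solution.* Let $\zeta=\chi(d/r-\frac32)$. Let $\zeta_*(x)$ be a cutoff of fixed shape, equal to $1$ for $x\le x_*$ and to $0$ for $x\ge L_1$. Define

$$z=\zeta_*\,e^h\,(\zeta\sin\theta+1-\zeta).$$

This function is smooth, periodic in $t$, and zero at $x=0$. For $x\le L_1$ we have $\zeta_*=1$ on $I_x$. We verify (5.15) in two cases.

Suppose first that $d\ge3r$ and $x\le x_*$. Then $F=\operatorname{Im}(\mathcal Ee^S)$, so (5.17) gives

$$|F|\le C\varepsilon e^{h+Q/2}(|\sin\theta|+\hat\xi).$$

On $I_x$, the phase differs from its linearization at $x$ by $O(\varepsilon^2)$, while $\hat\xi\ge\sqrt\varepsilon$. Fact IV and (5.18) give $\|z[t]\|_{I_x}\ge ce^{h+Q/2}(|\sin\theta|+\hat\xi)$, and (5.15) follows.

Suppose next that $d<3r$ or $x_*<x\le L_1$. Then $Q\ge P$, and direct differentiation gives $|F|\le CQ^2e^h$. If $\zeta(t,x)\le\frac14$, then $\zeta\sin\theta+1-\zeta\ge\frac13$ on $I_x$. Otherwise this expression is, on $I_x$, the sum of a constant, an error $O(\varepsilon^2)$, and a sinusoid of amplitude at least $\frac14$ and wave number at least $\sqrt\varepsilon/2$. In both situations, Fact IV and (5.18) give

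$$\|z[t]\|_{I_x}\ge c\varepsilon e^{h+Q/2}.$$

Since $Q\ge P$, we have $\varepsilon^2e^{Q/2}\ge e^{Q/6}\ge cQ^2$, and (5.15) follows again. The lower bounds just obtained also prove the required positivity.

*Proof of (b).* Starting from $b_0=x_0=0$, define

$$\ell_j=\varepsilon^{-1}e^{-b_j/8},\qquad b_{j+1}=b_j+1/\ell_j,\qquad x_{j+1}=x_j+\ell_j,\qquad \xi_j=\sqrt{b_j^2+\varepsilon}.$$

Let $n$ be the first index with $b_n\ge P$. For $j\le n$ we have $\ell_j\ge c\varepsilon^{-1/4}$, consecutive $\ell_j$ have ratio close to $1$, and consecutive $\xi_j$ are comparable. Moreover

$$x_n=\sum_{j<n}\ell_j^2(b_{j+1}-b_j)\le C\varepsilon^{-2}\int_0^\infty e^{-b/4}\,db .$$

Let $h$ be continuous, with $h(0)=0$ and slope $-b_j$ on $[x_j,x_{j+1}]$. The waves

$$v_j=\exp\big(h(x_j)-b_j(x-x_j)\big)\sin\big(\xi_j(x-2b_jt)\big)$$

solve $v_t=v_{xx}+\varepsilon v$. Choose cutoffs $\zeta_j$ equal to $1$ on $[x_j-1,x_{j+1}+1]$, supported in $(x_j-\ell_j/4,x_{j+1}+\ell_j/4)$, with $|\zeta_j^{(k)}|\le C\ell_j^{-k}$ for $k=1,2$. With $x_*=x_n$, and with $L_1=x_*+\frac14$ and $\zeta_*$ as before, put

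$$z=\zeta_*\Big(\sum_{j\le n,\ j\text{ even}}\zeta_jv_j,\ \sum_{j\le n,\ j\text{ odd}}\zeta_jv_j\Big).$$

The terms within one component have disjoint supports. On the support of $\zeta_j$, the amplitude of $v_j$ is comparable to $e^h$. For $x\in[x_j,x_{j+1}]$ with $x\le L_1$, Fact IV gives $\|z[t]\|_{I_x}\ge c\hat\xi_je^{h+b_j/2}$. If $j<n$, then

$$|F|\le C(\xi_j/\ell_j+\ell_j^{-2})e^h\le C\varepsilon\hat\xi_je^{h+b_j/2}.$$

On $[x_n,L_1]$ we have $\hat\xi_n=1$ and $|F|\le Cb_ne^h\le C\varepsilon e^{h+b_n/2}$, because $b_n\ge P$. This proves (5.15). ◁

**Proof of Theorem 4.1:** The classes $\mathcal F_N(M,\delta)$ increase with $\delta$, and $\Gamma_N\ge1$. It therefore suffices to treat small $\delta$.

Apply Lemma 5.2 with $\varepsilon=4/\ln L$ if $N=1$. If $N\ge2$, apply it with $\varepsilon=C_2L^{-1/2}$, where $C_2$ is a large absolute constant, and append zero components. In both cases $L_1<L$.

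Fix $\varphi\in C_c^\infty((-1,1))$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\frac34,\frac34]$. Let $\mathcal G(t)$ be the integral operator with kernel

$$\frac{\varphi(x-y)\,F(t,x)\,z(t,y)^{\mathsf T}}{\int\varphi(x-y')|z(t,y')|^2\,dy'}\quad\text{for }x\le L_1,$$

and zero kernel for $x>L_1$. This kernel is smooth and bounded, and $\mathcal G(t)z[t]=F[t]$. By (5.15), $|(\mathcal Gv)(x)|\le C\varepsilon\|v\|_{(x-1,x+1)}$. Hence $\|\mathcal G(t)\|\le C\varepsilon$.

Take $f(t,u)=2\varepsilon u+\mathcal G(-t)^*u$. This term has range $1$ and growth coefficient $C\varepsilon$. Since $z$ vanishes at $x=0$ and near $x=L$, integration by parts produces no boundary terms. So, for every input,

$$\frac{d}{dt}\langle u[t],z[-t]\rangle=\varepsilon\langle u[t],z[-t]\rangle .$$

The function $z$ is bounded and $z[0]\ne0$. Returning to the original variables gives (4.1) and (4.2), with $\lambda=p\varepsilon/\delta^2\le Cp\,\Gamma_N(\delta)$. ◁

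**Proof of Proposition 4.3:** We use the original variables. Write $f(u)=Ku$. The operator $K$ has norm at most $M$ and enlarges supports by at most $\delta$. Hence $K^*$ also satisfies (3.2).

Suppose that $z\ne0$ solves $pz''+K^*z=\lambda z$, with $\operatorname{Re}\lambda\ge0$ and $z(0)=z(1)=z'(1)=0$. Pairing the equation with $z$ gives $|\lambda|\le2M$. Splitting $[0,1]$ into intervals of length $\delta$ gives $\|e^{x/\delta}K^*z\|\le\sqrt3e^2M\|e^{x/\delta}z\|$. Young's convolution inequality gives $\|e^{x/\delta}v\|\le\delta\|e^{x/\delta}v'\|$ whenever $v(1)=0$. Applying this to $z$ and to $z'$, we obtain

$$p\le(2+\sqrt3e^2)M\delta^2<15M\delta^2,$$

which contradicts the hypothesis.

By the Hautus test, the finite-dimensional part of the system with spectrum in $\operatorname{Re}\lambda\ge0$ is controllable. Steer this part to zero in unit time with a bounded input that is linear in the state. Then apply $U=0$ for a fixed time, long enough for the stable part to fall below half the initial norm. This is a feedback of the form (3.3).

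For the second statement, let $\phi$ be the normalized function proportional to $1_{[0,\delta]}\sin^2(\pi x/\delta)$ in the first component and zero in the others. Then $\phi\in H_0^2$ and $\|\phi''\|=4\pi^2/(\sqrt3\delta^2)<22.8/\delta^2$. Take $\lambda=p/(5\delta^2)$ and $Ku=\langle\lambda\phi-p\phi'',u\rangle\phi$. This term belongs to $\mathcal F_N(23p/\delta^2,\delta)$, and $\frac d{dt}\langle\phi,u\rangle=\lambda\langle\phi,u\rangle$ for every input. ◁

## 6. Back to the Motivating Example

The nonlinear term in (2.1) is globally Lipschitz. By Fubini's theorem,

$$\|f(u)\|_I^2\le\frac{A^2}{\delta}\int_I\int_{x-\delta}^{x+\delta}u^2(y)\,dy\,dx\le2A^2\|u\|_{I^\delta}^2 .$$

Thus $f\in\mathcal F_1(\sqrt2|A|,\delta)$. Let $|A|\ge2$. For every profile $a$ with $|a|\le1$, Theorem 3.3 provides a globally exponentially stabilizing sampled-data feedback as soon as

$$\delta\le\frac{c}{\sqrt{|A|\ln|A|}}. \tag{6.1}$$

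The same map is used at every sampling time, and the closed loop is input-to-state stable. Arbitrarily large coefficients are therefore allowed if the range is small enough.

The classical weight of Step 1 would require $\delta\le c|A|^{-2/3}$. By Theorem 4.1, no argument that applies to the whole class $\mathcal F_1(\sqrt2|A|,\delta)$ can improve (6.1) by more than a constant factor. The particular equation (2.1) may still be stabilizable for larger $\delta$.

## 7. Concluding Remarks

For known terms, the growth restriction of [1] relaxes as the interaction range decreases, and Corollary 4.2 gives the exact order at which it does so. A single real equation tolerates much larger terms than a system. Time variation costs it only a logarithmic factor compared with the linear time-invariant case.

Two questions remain open. First, the counterexamples of Theorem 4.1 depend on time. For nonlinear time-invariant terms, our results place the critical coefficient between $cp\,\Gamma_N(\delta)$ and $23p/\delta^2$, but do not determine its order. Second, we have not shown that the maps $\mathcal U_k$ can be chosen continuous or explicit.
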